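# The Stability of Most Servers First Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiserver job holds a fixed number of servers for its whole duration. Most Servers First (MSF) is the standard greedy rule for scheduling such jobs without preemption: start the widest waiting job that fits. MSF is throughput-optimal when every job needs one server or all of them, but its stability region for general server needs has not been determined.

We prove that no algorithm can determine it. We construct one fixed system, with a single pool of identical servers, finitely many job classes, Poisson arrivals and exponential job sizes, in which it is undecidable whether MSF is stable at given rational arrival rates. The rates range over a line segment inside the capacity region, so other policies stabilize every instance. We find the stable points of this segment exactly. They form a fractal set. On it, the number of jobs has finite moments of all orders. Off it, the system is not positive recurrent. The system is very large and its loads are tuned exactly, so the result excludes exact general criteria rather than approximate ones.

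## 1 Introduction

Many jobs in a computing cluster occupy several servers at once and are too expensive to interrupt. A scheduler must pack these *multiserver jobs* into $k$ servers without preemption. The first thing to ask about such a scheduler is which arrival rates it can sustain.

Chen et al. [1] recently answered this question for MSF and its Quickswap variants in the *one-or-all* case, where each job needs $1$ or $k$ servers. For MSF with many different server needs, they rely on simulation. One would like a formula, or at least an algorithm, that says when MSF is stable. *This paper proves that there is no such algorithm.*

### 1.1 Prior Approaches

**Load conditions.** In the one-or-all case, MSF wastes a negligible share of capacity when queues are long, so the total load determines stability [1]. With other needs, greedy packing can lock into a wasteful schedule [4, 5].

**Saturated systems.** For First-Come First-Served, stability is determined by a finite Markov chain in which the queue never empties [6]. This does not carry over to MSF, whose behavior depends on which classes have run out of jobs.

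**Undecidability.** Gamarnik [9] proved that stability is undecidable for a specially designed class of policies, and conjectured the same for common ones. Gamarnik and Katz [10] proved it for deterministic priority networks with finite buffers and zero service times. These constructions put a program into the policy or the routing. Our model has no routing, one resource, a fixed policy, and random arrivals and services.

### 1.2 A New Approach: Programming with Idle Servers

Chen et al. observe that MSF runs in long phases, serving one class until it empties while the others accumulate. We use these phases as a clock.

One half of the machine steps through a list of classes with slightly decreasing needs. The number of servers left idle in each phase acts as an instruction to the other half, where two queue lengths act as registers. Each cycle applies a randomly chosen affine contraction to the registers, so they approach a fractal set.

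The loads are chosen so that ordinary cycles exactly keep up with arrivals. A more efficient schedule becomes available when a register comes close to a target value. We show that MSF is stable exactly when the fractal contains the target.

### 1.3 Contributions

- In Section 4, we build a workload for any set of numbers with prescribed digit pairs in two bases $\omega$ and $\omega^2$, for suitable small $\omega$.
- In Section 5, we prove that this set is exactly the stability region of MSF along a segment of arrival rates (Theorem 2).
- We deduce that stability is undecidable for one fixed system (Theorem 1). No algorithmically checkable family of certificates covers all of its stable instances.

## 2 Related Work

### 2.1 Multiserver Job Scheduling

Randomized Timers [3] and Markovian Service Rate policies [2] attain the capacity region without preemption. Greedy packing attains it for symmetric need distributions in a slotted model [7], but not in general [4, 5, 8]. Our efficient and inefficient schedules adapt an example of Psychas and Ghaderi [4] with needs 2 and 5 on 10 servers.

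### 2.2 Undecidability

Besides [9, 10], Baeumer and Kresin [11] prove that stationarity is undecidable for signed Hawkes processes. The idea of encoding computation in the attractor of affine contractions is due to Dube [12]. Relating position $n$ to positions $n+1$ and $2n$ is a classical source of undecidability [13].

### 2.3 Polling Systems

Our clock is a critically loaded exhaustive polling system with switchover losses. Such losses push the workload away from zero, as in the Bessel limit of Coffman, Puhalskii and Reiman [14]. Lemma 4 proves the version of this effect that we need.

## 3 Model

### 3.1 Multiserver Jobs

There are $k$ servers and finitely many classes with distinct server needs. Class-$i$ jobs arrive as a Poisson process of rate $\lambda_i$ and have exponential sizes of rate $\mu_i$, all independently. The *load* of the class is $\lambda_i/\mu_i$. Jobs are never preempted.

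After each arrival or completion, MSF repeatedly starts a waiting job of largest need among those that fit in the idle servers.

The state records the number $N_i$ of class-$i$ jobs present and the number in service. We write $|N|=\sum_iN_i$. Every state in which no waiting job fits is reached from the empty state by arrivals, and leads back to it by completions. The chain is therefore irreducible.

### 3.2 Stability Region

MSF is *stable* if this chain is positive recurrent and the mean response time is finite. The *capacity region* consists of the arrival rates whose load vector lies in the convex hull of the feasible schedules. Non-preemptive policies can stabilize every point of its interior [2, 3].

### 3.3 General Notation

Constants $c>0$ and those in $O(\cdot)$ may depend on the workload. Each $N_i$ is the integral of its drift plus a martingale with unit jumps and bounded jump rate.

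An event holds *with overwhelming probability* (w.o.p.) at scale $R$ if it fails with probability $O(R^{-a})$ for every $a$. A quantity is *negligible*, and a period is *brief*, if it is at most a fixed power of $\log R$. Over horizons polynomial in $R$, we use three standard estimates without further comment.

- Over a time $t\ge1$, the martingales move by $O(\sqrt t)$ in $L^2$, and w.o.p. by at most $\sqrt t$ times a negligible factor.
- Suppose a process with bounded jumps and jump rate has drift at most $-c$ above a constant level. Then w.o.p. it rises only negligibly above the larger of that level and its initial value. From height $y$, it reaches that level in time $O(y)$ plus a brief period [15].
- If each trial succeeds with conditional probability at least $c$, then w.o.p. only negligibly many trials separate successes.

## 4 The Workload

Fix $m\ge2$ and rational numbers $\alpha_\sigma,\gamma_\sigma$ for the *letters* $\sigma=1,\dots,m$. Let $r>0$ be rational and sufficiently small in terms of $m$ alone. Put $\omega=-r^5$ and define the compact set
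$$
\mathcal K=\Big\{\sum_{i\ge0}\big(\alpha_{\sigma_i}\omega^i-\gamma_{\sigma_i}\omega^{2i}\big):\ \sigma_0,\sigma_1,\ldots\in\{1,\dots,m\}\Big\}.
$$
The arrival rates will depend on a target $\xi\in[-1,1]$.

### 4.1 Job Classes

Set
$$
w=m+2,\quad g=10w,\quad \rho=\frac r{1+r},\quad s=30r^2,\quad G=\lceil10^5g/s\rceil,\quad h=11G,\quad k=2h.
$$

| Class | Need | Load | Service rate |
|---|---|---|---|
| $X$ | $h+18w$ | $\rho$ | $1$ |
| $Y$ | $h+9w$ | $\rho$ | $1$ |
| $F$ | $h$ | $1-2\rho$ | $1$ |
| $C_j$, $1\le j\le n$ | $h-d_j$ | $\rho_j$ | $1/s$ |
| $S$ | $4G$ | $2s$ | $1$ |
| $Z$ | $2g-1$ | $10$ | $1$ |
| $A$ | $g$ | $10$ | $1$ |

The *head* classes $F,Y,X$ have *levels* $0,1,2$, and $X,Y$ are the *registers*. The $C_j$ are the *clock* classes. Head and clock jobs are *large*, and the others are *small*. Classes $Z$ and $A$ are *fine*, and $N_f=N_Z+N_A$.

The clock classes come from a *timetable*. It partitions $[0,1]$ into consecutive intervals for $C_2,\dots,C_n,S,C_1$, of lengths $\rho_2,\dots,\rho_n,s,\rho_1$. Each $C_j$ also gets an integer *label* $L_j\in[-2w,5w]$, with $L_1=5w$. The labels determine the needs:
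$$
d_1=25w-1,\qquad d_{j+1}=d_j+50(2g-1)+\big((L_j-L_{j+1})\bmod g\big).
$$
The number $n$ will depend only on $m$, so $d_n\le101gn<G/2$.

### 4.2 The Timetable

We first describe the intended behavior. View $X$ and $Y$ as fluid queues with input rate $\rho$ and service rate $1$. Let $v=(p,q)$ be the times at which they were last empty.

A *$Y$-operation* at time $t$ serves $Y$ until it is empty. It replaces $q$ by $t+r(t-q)$.

An *$X$-operation* at times $t'<t$ serves $Y$ during $[t',t]$, then empties $X$, then empties $Y$. It replaces $(p,q)$ by
$$
\big(t+r(t-p),\ \ (1+r)(t'+r(t-p))-rq\big).
$$

Let $\Delta=10r$, $\beta=r^3$, $t_i=(i-1)\Delta$, and $t_{i,\sigma}=t_i+\beta/2+\theta c_{i,\sigma}$. The numbers $\theta$ and $c_{i,\sigma}$ are chosen below. A cycle with letter $\sigma$ performs ten operations:

- $i=1,2,9$: a $Y$-operation at $t_i$;
- $i=7,8$: a $Y$-operation at $t_{i,\sigma}$;
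- $i=3,4,5$: an $X$-operation at $t_i$ and $t_{i,\sigma}$;
- $i=6,10$: an $X$-operation at $t_i$ and $t_i+\beta/2$.

Let $f_\sigma(v)$ be the result, with the time origin moved to $1$.

**Lemma 1.** *There are rationals $c_{i,\sigma}$, with $c_{3,\sigma}=\sigma$ and $c_{i,\sigma}$ strictly decreasing in $\sigma$ for $i=4,5,7,8$, such that*
$$
f_\sigma(v)=v^*+\Phi(v-v^*)+\theta(\alpha_\sigma e_1-\gamma_\sigma e_2).\tag{1}
$$
*Here $e_1,e_2$ are eigenvectors of $\Phi$ with eigenvalues $\omega,\omega^2$ and second coordinate $1$. Neither the $c_{i,\sigma}$ nor $v^*=(p^*,q^*)$ depends on $\theta$.*

*Proof.* The linear parts of the operations are $M_Y=\operatorname{diag}(1,-r)$ and $M_X=-r\begin{pmatrix}1&0\\1+r&1\end{pmatrix}$. Hence
$$
\Phi=M_XM_Y^3M_X^4M_Y^2=\begin{pmatrix}\omega&0\\ \omega(1+r)(1-4r^3)&\omega^2\end{pmatrix}.
$$
The lower left entry is nonzero, so the eigenvectors can be normalized as stated. Let $v^*$ be the fixed point when $\theta=0$.

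Each $c_{i,\sigma}$ adds $\theta c_{i,\sigma}$ times a fixed vector to $f_\sigma$. For $i=4,5$, these vectors have first coordinates $-r^3(1+r)$ and $r^2(1+r)$. For $i=7,8$, they have first coordinate zero and these same two numbers as second coordinates. Every function of $\sigma$ is a difference of two strictly decreasing functions. So we can match the first coordinate of (1) using $i=4,5$, and then the second using $i=7,8$. ∎

Choose a rational $\theta\in(0,r)$ so small that all $t_{i,\sigma}$ lie in $(t_i,t_i+\beta)$. For $v\in[-2,-\frac12]^2$, the formulas give the following timing facts.

- Each operation ends within time $3r<\Delta$.
- A register has been filling for at least $\Delta/2$ when its service begins. It therefore takes at least $4r^2\gg\beta$ to empty.
- In operation 10, $X$ has been filling for at least $3.9\Delta$. It is served for at least $39r^2>s+\beta$.

In particular, $f_\sigma(v)$ and $v^*$ lie in $[-1,-1+10\Delta]^2$.

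Put $q_\xi=q^*+\theta\xi$. When $q=q_\xi$, operations 1 and 2 end at
$$
\tau_1=-rq_\xi,\qquad \tau_2=\Delta+r(\Delta-\tau_1).
$$

The intervals of $C_2,\dots,C_n$ cover $[0,t_{10}+\beta]$. In the next table, an entry $t:L$ starts an interval with label $L$ at time $t$. The interval lasts until the next entry of its row, or until $t_i+\beta$.

| $i$ | Intervals |
|---|---|
| $1,2$ | $t_i:w-1$ |
| $3$ | $t_3:w$; then $t_{3,\sigma}:w+\sigma$ for $\sigma=1,\dots,m-1$; then $t_{3,m}:2w$ |
| $4,5$ | $t_i:w$; then $t_{i,\sigma}:2w+\sigma-1$ for $\sigma=m,\dots,1$ |
| $6,10$ | $t_i:w$; then $t_i+\beta/2:2w$ |
| $7,8$ | $t_{i,\sigma}:w+\sigma-1$ for $\sigma=m,\dots,1$ |
| $9$ | $t_9:w-1$; then $t_9+\beta/2:w$ |

For $i=1,2$, add a *test interval* $[t_i+\beta,\tau_i]$ with label $0$. Add $m$ separated intervals with label $-2w$ and rational endpoints inside $(t_3-r,t_3)$. Every remaining gap becomes one interval with label $5w$.

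Write $\varepsilon=1-\rho_1=9\Delta+\beta+s\in(90r,91r)$. Only $\tau_1$ and $\tau_2$ depend on $\xi$. Thus the needs and service rates are fixed, and the arrival rates have the form $\lambda(\xi)=\lambda^0+\xi\lambda^1$ with rational $\lambda^0,\lambda^1$.

These rates are interior to the capacity region. Pair each register job with a $C_1$ job, and run the other large jobs in pairs. This takes a fraction $1-s/2$ of the time. Running five $S$ jobs at once takes a fraction $2s/5$. The fine jobs need less than $s/20$.

### 4.3 Packing Facts

Let $H$ be the number of large jobs in service. A *checkpoint* is a state with $H\le1$ in which no small job waits. The following facts come from the needs, and from the rule that fewer servers are idle than any waiting job needs.

**(P1)** We have $H\le2$. A clock job fits beside any large job, but two head jobs fit together only if both are $F$. There is room for $0,2,5$ jobs of class $S$ when $H=2,1,0$. When $H\le1$, at least $2G$ servers remain for fine jobs, so at least $G/g-1$ of them are in service whenever one waits.

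**(P2)** When a large job is replaced by another at its completion, we say they use the same *slot*. Otherwise the slot is *released*. A slot cannot fall past, or be released past, a class with a waiting job. While a fine job waits, fewer than $2g$ servers are idle, so a slot at a clock class cannot rise.

**(P3)** $H$ increases only from a checkpoint, because more than $4G$ servers must be idle just before it does.

**(P4)** When $H$ drops from 2, fine jobs hold fewer than $G$ servers. From then until no $S$ job waits, at least $2(2-H)$ jobs of class $S$ are in service.

**(P5)** While $H\le1$, or some $C_j$ with $j\ge2$ is in service, fine jobs have at least $98g$ servers available. At least $\min(N_f,40)$ of them are then in service. So $N_f$ is dominated by an M/M/40 queue with arrival rate 20.

**(P6)** While $H\le1$, the function $\psi=30N_S+(N_f-40)^+$ has drift at most $-7$ whenever it is positive. Indeed, $S$ arrivals contribute at most 3. If $N_f>40$, the second term contributes at most $-20$. Otherwise an $S$ job is in service, and the drift is at most $3-30+20$. A state with $H\le1$ and $\psi=0$ is a checkpoint.

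The next lemma explains how labels act as instructions.

**Lemma 2.** *Suppose $A$ and $Z$ have waiting jobs, and the large jobs in service are a $C_j$ job and a head job of level $\ell$. Suppose $50(j-1)+z$ jobs of class $Z$ are in service, where $0\le z\le m$. Put $D=w\ell+z-L_j$.*

1. *A head completion raises $\ell$ exactly when $-w<D\le0$ and the next head class has a waiting job. It then raises $\ell$ by one.*
2. *An $A$ completion starts a $Z$ job, increasing $z$ by one, exactly when $D=0$. Every other fine completion restarts its own class.*
3. *A change of $\ell$ by one, or a step from $C_j$ to $C_{j+1}$, leaves $z$ unchanged and starts at most one $A$ job. A step from label $5w$ to label $-2w$ starts one.*

*Proof.* Let $f<g$ be the number of idle servers. Modulo $g$, the needs give $f\equiv d_j+w\ell+50(j-1)+z\equiv D-1$. Since $-5w\le D<5w$, we have $f\ge9w$ exactly when $-w<D\le0$, and $f=g-1$ exactly when $D=0$. This proves the first two claims.

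A fall of one level leaves $f+9w<2g-1$ servers idle, too few for a $Z$ job. A clock step leaves $50(2g-1)+f+e$ idle, where $e=(L_j-L_{j+1})\bmod g$ and $f+e\le2g-2$. It starts exactly 50 jobs of class $Z$, and one $A$ job if $f+e\ge g$. In the last case of the lemma, $f\ge5w-1$ and $e=7w$. ∎

## 5 Analysis of the MSF Policy

Our main result is the following.

**Theorem 1 (Undecidability).** *There is a multiserver-job system with rational service rates, and there are rational vectors $\lambda^0,\lambda^1$, with these properties. For every $\xi\in[-1,1]$, the rates $\lambda^0+\xi\lambda^1$ are interior to the capacity region. The set of rational $\xi\in[-1,1]$ at which MSF is stable is not recursively enumerable, and hence is undecidable. The same holds with positive recurrence in place of stability.*

It follows from an exact description of the stable points.

**Theorem 2 (Stability Region).** *Consider the workload of Section 4, with $r$ sufficiently small in terms of $m$, and let $\xi\in[-1,1]$.*

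*(a) If $\xi\notin\mathcal K$, MSF is not positive recurrent.*

*(b) If $\xi\in\mathcal K$, MSF is positive recurrent and $|N|$ has finite stationary moments of all orders.*

We first deduce Theorem 1. We then analyze the clock and the registers, and prove Theorem 2.

### 5.1 Undecidability

*Proof of Theorem 1.* A *queue machine* has finitely many states and a queue of symbols. Each step removes the front symbol, changes the state, and appends at most two symbols. The machine halts when no rule applies. Such machines simulate Turing machines by rotating the tape through the queue [17]. Fix a deterministic one that simulates a universal machine in this way. Its set of non-halting inputs is not recursively enumerable.

Number its states and symbols within $\{1,\dots,Q-1\}$, with start state 1. Add a blank symbol 0, and pad every output to length two with blanks. Add the rules $(i,0)\to(i,0,0)$ for $i\ge1$, and a new state 0 whose only rule is $(0,0)\to(1,0,0)$.

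Let the letters be the rules $(i_\sigma,a_\sigma)\to(i'_\sigma,b_\sigma,b'_\sigma)$. Take $r$ small enough for Theorem 2 and for $|\omega|<1/(4Q^2)$. Set
$$
\alpha_\sigma=i_\sigma-\omega i'_\sigma+Qa_\sigma,\qquad \gamma_\sigma=Q(b_\sigma+\omega b'_\sigma).
$$

Given an input of length $J\ge1$, write it as $u_J,\dots,u_{2J-1}$, and put $u_l=0$ for all other $l$. Let $\xi=Q\sum_lu_l\omega^l$, a rational number in $[-1,1]$.

For a sequence of letters, put $o_{2l}=b_{\sigma_l}$, $o_{2l+1}=b'_{\sigma_l}$ and $i'_{\sigma_{-1}}=0$. The corresponding point of $\mathcal K$, minus $\xi$, equals
$$
\sum_{l\ge0}\Big(i_{\sigma_l}-i'_{\sigma_{l-1}}+Q\big(a_{\sigma_l}-o_l-u_l\big)\Big)\omega^l .
$$
The coefficients are integers of absolute value at most $3Q^2$, so the first nonzero term outweighs the rest. The sum therefore vanishes exactly when, for all $l$,
$$
i_{\sigma_l}=i'_{\sigma_{l-1}}\qquad\text{and}\qquad a_{\sigma_l}=o_l+u_l .
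$$
These equations describe a run that reads $J$ blanks, then the input, and then its own outputs in the order written. Hence $\xi\in\mathcal K$ exactly when the machine does not halt. Theorem 2 and Little's law finish the proof. ∎

**Remark 1.** If $m|\omega|<1$, then $\mathcal K$ has measure zero, since $m^l$ intervals of length $O(|\omega|^l)$ cover it. In the proof above, $\mathcal K\cap[-1,1]$ is also infinite. So no finite Boolean combination of polynomial inequalities describes the stability region of this system.

### 5.2 Phase Duration Analysis

Let $x_j=sN_{C_j}$ be the work in class $C_j$, and define
$$
x_+=\sum_{j\ge2}x_j,\qquad W=x_1+x_++\tfrac12N_S,\qquad U=N_X+N_Y+N_F,\qquad V=U+W.
$$
Both $U$ and $W$ receive work at rate exactly 1. The drift of $V$ is
$$
2-H-\tfrac12(\text{number of }S\text{ jobs in service}).\tag{2}
$$
It is negative only when five $S$ jobs run together.

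An *exit* occurs when the number of head jobs in service stops being one. A checkpoint is *balanced* if $x_+\le\sqrt\varepsilon\,W$. A *tick* is a state with a head job and a $C_2$ job in service, with $x_1=0$, and with
$$
W/\varepsilon\le N_A,N_Z\le20W/\varepsilon,\qquad sW/\varepsilon\le N_S\le3sW/\varepsilon .
$$
At a tick, put $y=(x_2,\dots,x_n,N_S/2)/W$.

**Lemma 3.** *Start at a tick. W.o.p. at scale $W$, the system runs through the following cycle until it finishes or an exit occurs.*

1. *Descent: one slot empties $C_2,\dots,C_n$ in order, while $A$ and $Z$ have waiting jobs.*
2. *$S$-phase: two $S$ jobs are in service until none waits. Within the first hundredth of this phase, $N_f$ falls to 40.*
3. *Transition: a brief period that contains a balanced checkpoint and ends when $C_1$ starts.*
4. *Top phase: $C_1$ is served until it is empty. After a brief initial period, $A$ and $Z$ have waiting jobs.*

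*A finished cycle lasts between $W/(2\varepsilon)$ and $2W/\varepsilon$. It ends at a tick with*
$$
W'=W+O(\nu),\qquad \|y'-y^*\|_1\le(1-c)\|y-y^*\|_1+O(\nu/W).\tag{3}
$$
*Here $y^*$ is fixed, and $\nu$ is the largest martingale deviation in the cycle plus a negligible term. Put $T=W/\kappa$ for a suitable constant $\kappa\in[\varepsilon(1-\varepsilon),\varepsilon]$. Then the phases follow the timetable scaled by $T$, with error $O(W\|y-y^*\|_1+\nu)$.*

*Proof.* During the descent and the $S$-phase, $W$ has zero drift and $x_1$ grows at rate $1-\varepsilon$. These two stages therefore last at most $2W$. At most $101n$ fine jobs are in service during the descent, so $A$ and $Z$ keep waiting jobs. Now (P2) gives stage 1.

By (P3) and (P4), the $S$-phase follows. It lasts at least about $sW/(2\varepsilon)$. It starts with $N_f\le41W/\varepsilon$, so (P1) and the choice of $G$ give the claim about $N_f$.

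When the $S$-phase ends, $\psi$ is negligible and every clock class has work of order $W$. A $C_2$ job fits once $\psi=0$, so (P6) shows that $H$ returns to 2 after a brief period. By (P3), it does so from a checkpoint. There $x_+\le3\varepsilon W$, so the checkpoint is balanced. By (P5), after another brief period a clock job completes with $N_f=0$. By then $C_1$ has started or an exit has occurred.

The top phase lasts about $x_1/\varepsilon$, which is between $(1-\sqrt\varepsilon)W/\varepsilon$ and $W/\varepsilon$. At most two fine jobs fit during it. Hence $N_A$ and $N_Z$ grow at rates between 8 and 10, and $N_S$ grows at rate $2s$. The phase ends at a tick.

For (3), treat $S$ as a queue with work $N_S/2$ and load $s$. Up to $O(\nu)$, emptying queue $i$ takes time $x_i/(1-\rho_i)$ and adds $\rho_jx_i/(1-\rho_i)$ to each other queue $j$. The loads sum to 1, so the cycle acts by a column-stochastic matrix. Its entries are positive, because every queue passes work to $C_1$, which passes work to every other queue. It therefore contracts the simplex toward a fixed point $y^*$.

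At $y^*$, each queue is served for a fraction of the cycle equal to its load. Each has been filling for between $1-\varepsilon$ and 1 cycle at the tick. This gives the timetable and the bounds on $\kappa$. ∎

A cycle *fails* if it departs from Lemma 3 or has $\nu>W^{0.6}$. We may also count as failure any other event of probability $O(W^{-a})$ for all $a$. Stop a cycle at an exit or failure, and let $W'$ be the value of $W$ at its end.

**Lemma 4.** *For every sufficiently large constant $W_{\min}$, a cycle started with $W\ge W_{\min}$ satisfies $\mathbb E[W'^2]\le W^2+19W$.*

*Run such cycles until an exit, a failure, or a tick below $W_{\min}$. The last two outcomes have total probability at most $W_{\min}/W$. The starting values $W_i$ of the cycles satisfy $\mathbb E\sum_iW_i^{-2}\le20/W$.*

*Proof.* Write $W'-W=M+I$. Here $M$ is a martingale increment, and $I\ge0$ is the negligible drift accumulated in the transition. Clock events have size $s$ and rate at most $2/s$. Events of class $S$ have size $1/2$, and their expected number is at most $11sW/\varepsilon$. Hence $\mathbb E[M^2]\le7sW/\varepsilon\le3rW$, and $\mathbb E[(W'-W)^2]\le7rW$.

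The length of the $S$-phase is determined by the arrivals and services of class $S$. Condition on these. Once $N_f$ has fallen to 40, $(N_f-40)^+$ is dominated by an initially empty M/M/1 queue with rates 20 and 40. So $\psi$ has mean at most 61 when the transition begins. By (P6), $\mathbb E[I]\le9$, which gives the first claim.

During the transition there is a moment with $H=1$ and $N_S=1$. With probability at least $e^{-2}$, no event of class $S$ occurs in the next unit of time. Then $I\ge1/2$, unless the cycle is stopped. Thus $2\,\mathbb E[I]+\mathbb P(\text{exit or failure})\ge e^{-2}$.

Let $J'$ equal $1/W'$ after a finished cycle, 0 after an exit, and 1 after a failure. We have
$$
\frac1{W'}=\frac1W-\frac{W'-W}{W^2}+\frac{(W'-W)^2}{W^2W'} .
$$
An exit lowers $J'$ by at least $1/(2W)$ relative to $1/W'$, and failures contribute $O(W^{-3})$. Therefore $\mathbb E[J']\le1/W-1/(20W^2)$. The maximal inequality for supermartingales and summation give the remaining claims. ∎

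### 5.3 Register Analysis

At a tick, put $v=(p,q)=-(N_X,N_Y)/(\rho T)$. Fix a small constant $\eta>0$. A tick is *regular* if:

- its head job is $F$;
- exactly 50 jobs of class $Z$ are in service;
- $v\in[-2,-\frac12]^2$ and $\|y-y^*\|_1\le\eta$.

In a cycle from a regular tick, w.o.p. $N_X+N_Y\le9\rho W/\varepsilon\le W/9$.

The cycle is *flagged* if $z=0$ after operation 2. A *shortage* is a state of the top phase in which $F$ is in service and no $F$ job waits.

**Lemma 5.** *Start at a regular tick with $W$ large, and put $\delta=\|y-y^*\|_1+\nu/W$.*

*(a) W.o.p., unless there is a flag or a shortage, the cycle has no exit and ends at a regular tick with $v'=f_\sigma(v)+O(\delta)$ for some letter $\sigma$. Given no flag, each letter is drawn with probability at least $\pi>0$, where $\pi$ depends only on $m$.*

*(b) W.o.p., the cycle is flagged only if $|q-q_\xi|=O(\delta)$.*

*(c) For fixed $K$, if $|q-q_\xi|+\|y-y^*\|_1\le K/\sqrt W$, the cycle is flagged with probability at least $c(K)>0$.*

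*(d) After a flag, with probability at least $c$, two $F$ jobs are in service during the transition.*

*Proof.* For small $\eta$, every interval of the timetable lasts a time of order $W$. A move enabled by Lemma 2 occurs after a brief delay. Labels $5w$ and $-2w$ enable no rise and no change of $z$.

The first label, $w-1$, raises the head to $Y$ at its first completion. Serving $Y$ takes at least $rT/3$, during which $N_F$ grows by at least $rT/4$. Afterwards $N_F$ drifts down at rate at most $2\rho$. So $F$ has waiting jobs until the top phase.

At least two $A$ jobs are in service at the tick. The labels $-2w$ add $m$ more before operation 3, and only an increase of $z$ removes one. Hence the number in service during the descent stays between 1 and a bound depending only on $m$.

*Operations 1 and 2.* Label $w-1$ raises the head to $Y$ for $z\in\{0,1\}$. Suppose $z=0$ and $Y$ empties during a test interval. The head falls to $F$, where $D=0$. After a brief period, either the interval has ended or $z$ has become 1. In all other cases $z$ is unchanged. In every case, $Y$ stops receiving service at most a brief period after it first empties.

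Up to $O(\delta T)$, $Y$ empties at times
$$
T\big(\tau_1-r(q-q_\xi)\big)\qquad\text{and}\qquad T\big(\tau_2+r^2(q-q_\xi)\big).
$$
The two deviations have opposite signs. Unless $|q-q_\xi|=O(\delta)$, one of these times lies well inside its test interval and $z$ becomes 1. This proves (b).

For (c), consider the start of the first test interval. With probability bounded below, the emptying times of $Y$ and of the current clock class have conditional means within $O(\sqrt W)$ of each other. They are independent M/M/1 busy periods started by order $W$ jobs. By the central limit theorem, with probability bounded below, $Y$ empties later and both times deviate by $O(\sqrt W)$. The same argument then applies to the second test, and $z$ remains 0.

*Operation 3.* Suppose $z=1$. Label $w$ raises the head to $Y$. If the head is at $Y$ with $z=\sigma<m$, label $w+\sigma$ gives $D=0$. A head completion then races an $A$ completion. Either the head rises to $X$, or $z$ becomes $\sigma+1$. Once the head is at $X$, the remaining labels of this row give $D>0$. The last label raises the head if it is still at $Y$.

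Thus the head reaches $X$ at time about $Tt_{3,\sigma}$ with $z=\sigma$. Each $\sigma$ has probability bounded below in terms of $m$.

*Operations 4 to 10.* Label $w+\sigma'-1$ raises $F$ to $Y$ exactly when $z\ge\sigma'$. Label $2w+\sigma'-1$ raises $Y$ to $X$ under the same condition. With $z=\sigma\ge1$, no label in these rows gives $D=0$. So $z$ stays fixed and the rises occur at the prescribed times.

By the timing facts, the registers empty under label $5w$ and remain unserved until their next operation. In operation 10, the head stays at $X$ through the $S$-phase, the transition, and a time of order $W$ in the top phase. Hence no second $F$ starts. No fine job is in service when $C_1$ starts, since $X$ and $C_1$ leave only $7w-1$ servers. Lemma 2 with $j=1$ and $z=0$ now shows that the next tick is regular. This proves (a).

*A flagged cycle.* With $z=0$, the head stays at $F$ during operations 3 to 8. In operation 9 it rises to $Y$, and label $w$ then gives $D=0$. With probability at least $c$, it rises to $X$ before $z$ changes. Both registers then empty after time $Tt_9$, so the $S$-phase begins with $N_X+N_Y\le21r^2T$. That phase lasts about $30r^2T$.

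After $N_f$ falls to 40, let $\bar N_f$ be the dominating queue of (P5). At any head completion with $\bar N_f\le40$, a waiting register job starts if there is one. So the number of waiting register jobs is dominated by a queue with arrival rate $2\rho$ and service rate $\mathbf 1\{\bar N_f\le40\}$. The stationary mean of this service rate exceeds $0.99$.

This queue empties within the first four fifths of the $S$-phase. Together with $\bar N_f$, it forms a positive recurrent chain whose driving processes are independent of class $S$. Hence, with probability at least $c$, the phase ends with $N_f\le40$ and no register job waiting.

With probability at least $c$, the next events are a head completion, then all fine completions, then both $S$ completions. The head job is then $F$, exactly $h$ servers are idle, and a second $F$ starts. ∎

### 5.4 Instability

*Proof of Theorem 2(a).* Let
$$
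\mathcal A=\Big\{v^*+\theta\sum_{i\ge0}\big(\alpha_{\sigma_i}\omega^ie_1-\gamma_{\sigma_i}\omega^{2i}e_2\big)\Big\},
$$
where the letter sequence is arbitrary. Each $f_\sigma$ maps $\mathcal A$ into itself and contracts distances by at least a factor of 2. The second coordinates of $\mathcal A$ form the compact set $q^*+\theta\mathcal K$. This set has some distance $2a>0$ from $q_\xi$.

Call a regular tick *safe* if $\operatorname{dist}(v,\mathcal A)\le a$ and $\|y-y^*\|_1\le\eta'$, for a sufficiently small $\eta'$. By (3) and Lemma 5(a,b), w.o.p. a safe tick leads to another safe tick unless there is a shortage. Count the exceptional event as a failure in Lemma 4.

Let $B\ge2$ and $W_0\ge W_{\min}$ be constants. Let $\mathcal G(R)$ be the set of safe ticks with $U\ge R$ and $W_0\le W\le R/B$. It is nonempty for large $R$. Start in $\mathcal G(R)$, put $t_R=(BR)^2$, and consider four events.

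1. *$U\ge R/2$ on $[0,2t_R]$, and $U\ge BR$ on $[t_R,2t_R]$.* Until an exit, $U$ is a symmetric simple random walk, which we continue independently afterwards. By Donsker's theorem and the reflection principle, this event has probability at least $c_0/B$ for large $R$. Here $c_0\in(0,1)$ is absolute.

2. *No cycle fails and no tick has $W<W_{\min}$.* By Lemma 4, this fails with probability at most $W_{\min}/W_0$.

3. *Every tick up to time $2t_R$ has $W\le R$.* A finished cycle lasts at least $W_i/(2\varepsilon)$, so the cycles involved have $\sum_iW_i\le4\varepsilon t_R+R$. By Lemma 4 and optional stopping, this fails with probability at most $B^{-2}+76\varepsilon B^2+o(1)$.

4. *Some tick in $[t_R,2t_R]$ has $W\ge W_0$.* On the first three events, $N_F\ge R/2-R/9$, so there is no shortage and no exit. If the fourth event then fails, there are order $t_R$ ticks with $W<W_0$. By Lemma 4, this has probability $o(1)$.

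Take $B=8/c_0$. Since $B$ is absolute, we may assume $76\varepsilon B^2\le c_0/(8B)$. For large $W_0$ and $R$, all four events occur with probability at least $c_0/(2B)$. The system then reaches $\mathcal G(BR)$ after time $t_R$ without emptying.

Iterating $i$ times shows that the expected time to empty is at least
$$
\Big(\frac{c_0}{2B}\Big)^iB^{2i}R^2=4^iR^2 .
$$
This holds for every $i$, so the chain is not positive recurrent. ∎

### 5.5 Stability

*Proof of Theorem 2(b).* We use a state-dependent Foster–Lyapunov argument. From a large checkpoint, $V$ rises by at most $V^{0.8}$ over a time of order $V^{1.01}$. If $\xi\in\mathcal K$, then with probability at least $V^{-0.1}$, it falls by a constant factor in that time. Appendix A gives the full proof. ∎

## 6 Conclusion

The phases that make MSF easy to describe in the one-or-all case can carry out arbitrary computations when server needs are general. As a result, one fixed system with a single resource has an undecidable stability region. Exact stability criteria for MSF must therefore restrict the workload.

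Our construction uses many classes and exactly balanced loads. It leaves open how few classes suffice, and whether stability can be decided for generic rates. It also leaves open the corresponding question for the Adaptive Quickswap policy of [1].

## References

[1] Z. Chen, A. Anggraito, D. Olliaro, A. Marin, M. Ajmone Marsan, B. Berg, I. Grosof. Improving nonpreemptive multiserver job scheduling with Quickswap. arXiv:2509.01893, 2025.

[2] Z. Chen, I. Grosof, B. Berg. Improving multiresource job scheduling with Markovian service rate policies. *Proc. ACM Meas. Anal. Comput. Syst.* 9(2), 2025.

[3] K. Psychas, J. Ghaderi. Randomized algorithms for scheduling multi-resource jobs in the cloud. *IEEE/ACM Trans. Netw.* 26, 2018.

[4] K. Psychas, J. Ghaderi. Scheduling jobs with random resource requirements in computing clusters. *IEEE INFOCOM*, 2019.

[5] S. T. Maguluri, R. Srikant, L. Ying. Stochastic models of load balancing and scheduling in cloud computing clusters. *IEEE INFOCOM*, 2012.

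[6] I. Grosof, M. Harchol-Balter, A. Scheller-Wolf. Stability for two-class multiserver-job systems. arXiv:2010.00631, 2020.

[7] E. G. Coffman, A. L. Stolyar. Bandwidth packing. *Algorithmica* 29, 2001.

[8] H. Yao, W. Kowalik, I. Grosof. Throughput-optimal multiresource-job scheduling with continuous requirement distribution. arXiv:2605.21715, 2026.

[9] D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. *Math. Oper. Res.* 27, 2002.

[10] D. Gamarnik, D. Katz. On deciding stability of multiclass queueing networks under buffer priority scheduling policies. *Ann. Appl. Probab.* 19, 2009.

[11] B. Baeumer, C. Kresin. Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766, 2026.

[12] S. Dube. Undecidable problems in fractal geometry. *Complex Systems* 7, 1993.

[13] R. M. Robinson. Restricted set-theoretical definitions in arithmetic. *Proc. Amer. Math. Soc.* 9, 1958.

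[14] E. G. Coffman, A. A. Puhalskii, M. I. Reiman. Polling systems in heavy traffic: a Bessel process limit. *Math. Oper. Res.* 23, 1998.

[15] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14, 1982.

[16] S. P. Meyn, R. L. Tweedie. State-dependent criteria for convergence of Markov chains. *Ann. Appl. Probab.* 4, 1994.

[17] Z. Manna. *Mathematical Theory of Computation*. McGraw-Hill, 1974.

## Appendix A. Proof of Theorem 2(b)

### A.1 Checkpoints and Clean States

Fix a large constant $K_0$. A state is *clean* if:

- one $X$ job and one $C_1$ job are the only jobs in service;
- at least $K_0$ jobs of class $C_1$ and at least three of each head class wait;
- the small jobs present are exactly three $A$ jobs and three $Z$ jobs.

**Lemma 6.** *(a) From any state, w.o.p. at scale $|N|$, a checkpoint is reached in time $O(|N|)$.*

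*(b) From any checkpoint, with probability at least $c$, a bounded number of transitions lead to a clean state within time 1.*

*Proof.* While $H=2$, the work in large jobs has drift $-s$. Once $H\le1$, apply (P6) and (P3). This proves (a).

For (b), let four $X$ jobs arrive. If none starts, let small jobs finish one at a time until a large job is in service and at least $18w$ servers are idle. No second large job can start meanwhile. Let the large job finish, so that $X$ replaces it.

No other head job can now start. Let the other required large jobs arrive, the remaining small jobs finish, and the clock job in service finish. Then $C_1$ starts. Finally, let the six fine jobs arrive. They wait, because only $7w-1$ servers are idle. ∎

When we say that we *clean* a checkpoint, we condition on the event in (b).

### A.2 Little Capacity Is Lost

Start at a checkpoint with $V=V_0$ large. Stop at time $2V_0^{1.01}$, or earlier at a checkpoint with $V\le V_0/2$.

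**Lemma 7.** *W.o.p. at scale $V_0$, until this stopping time:*

*(a) $N_f\le(20/s)N_S$ plus a negligible term;*

*(b) $V$ increases by at most $V_0^{0.8}$ over every time interval.*

*Proof.* The drift of $N_f-(20/s)N_S$ is at most $20-40$ when $H=2$. If $H\le1$ and a fine job waits, it is at most $21-G/g+100/s<0$. Otherwise $N_f\le k$. This proves (a).

For (b), it suffices to show that the positive part of (2) integrates to $O(V_0^{0.71})$. Call this integral the *loss*.

Loss accrues only in periods with $H\le1$. By (P4), it begins only after a moment of that period at which no $S$ job waits. At that moment $\psi$ is negligible, by (a). By (P6) and (P3), every later moment of the period is followed briefly by a checkpoint.

Sample checkpoint times greedily, at least one time unit apart. All loss then accrues within a brief period of a sample. Put $W_1=V_0^{0.7}$.

*Samples with $W\ge W_1$.* Some clock class has work at least $W_1/(2n)$. With probability at least $c$, a clean state follows. By (P2), neither slot is then released for time $W_1/(5n)$. So the number of these samples, and the loss near them, is at most $V_0^{0.31}$ times a negligible factor.

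*Samples with $W<W_1$.* Some head class has at least $V_0/9$ jobs. It has waiting jobs for the next $V_0/20$ time units. These samples are covered by $O(V_0^{0.01})$ such intervals.

In each interval, a clean state occurs after negligibly many samples. From then on, by (P2), a head job is always in service. So $U$ has nonpositive drift, $W$ has nonnegative drift, and the loss is at most the accumulated drift of $W$. Up to the last sample with $W<W_1$, this is at most $W_1$ plus a martingale deviation. Each interval therefore contributes $O(W_1)$. ∎

### A.3 Reaching the Efficient Schedule

From now on we discard the exceptional event of Lemma 7. Say that the run *succeeds* if it reaches a checkpoint with $V\le(1-c_1)V_0$, for a small constant $c_1>0$.

If $V$ ever falls below $0.9V_0$, Lemmas 6(a) and 7 give success within a further time $O(V_0)$. We may therefore assume $0.9V_0\le V\le1.1V_0$.

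**Lemma 8.** *Suppose two $F$ jobs are in service, or $F$ and $C_1$ are in service with no $F$ job waiting. Put $B=N_A+N_F+x_1$. If $B\ge V_0/10$ and $x_+\le100\sqrt\varepsilon\,B$, then with probability at least $c$ the run succeeds within time $O(V_0)$.*

*Proof.* Let ten $A$ jobs and two $C_1$ jobs arrive. While both slots are at $F$ or $C_1$, at most four $A$ jobs are in service. With probability at least $c$, an $A$ job waits throughout this time.

The idle count is then 0 beside two $F$ jobs, and $5w-1$ or $5w$ beside $F$ and $C_1$. So no register job starts. Once no $F$ job waits, with probability at least $c$ the $F$ jobs in service are the next to finish. Both slots are then at $C_1$.

While an $A$ job waits, neither slot rises. The slots therefore descend through the clock classes. Each class has load below 1, so the second slot leaves it at most a brief period after the first.

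Up to $o(V_0)$, both slots leave $C_1$ after a time between $(N_F+x_1)/2$ and $2B$. At that point $N_A\ge B-o(V_0)$ and $x_+\le101\sqrt\varepsilon\,B$. The rest of the descent takes at most $101\sqrt\varepsilon\,B$, with at most $202n$ jobs of class $A$ in service. Since $r$ is small, both slots are released while $N_A\ge B/2$.

Now $H=0$, and Lemma 7(a) gives $N_S\ge cV_0$. By the same bound and (P1), $N_f$ falls to 40 within time $N_S/100$. By (P3), five $S$ jobs are then in service until none waits. This takes at least $N_S/6$, and $V$ has drift $-1/2$ throughout. A checkpoint follows briefly, and Lemma 7(b) gives success. ∎

**Lemma 9.** *If $\xi\in\mathcal K$, the run succeeds within time $V_0^{1.01}$ with probability at least $V_0^{-0.1}$.*

*Proof.* We describe a favorable history in five steps. The first four take time $O(V_0)$ and have probability at least $c$.

**Step 1: making $x_+$ small.** Clean the checkpoint and run to the next one. Consider the first slot to be released. After it last leaves $C_1$ or a higher class, $x_+$ drifts down at rate at least $1-\varepsilon$. So it is released within time $1.2V_0$.

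By (P2), each $C_j$ with $j\ge2$ has no waiting job at some moment of this period. By (P4), (P6) and Lemma 7(a), the checkpoint follows within a further $1.2V_0$. Hence $x_+\le3\varepsilon V_0$ there.

**Step 2: reaching a balanced checkpoint.** If $W\ge3\sqrt\varepsilon\,V_0$, this checkpoint is already balanced. Otherwise $U\ge0.8V_0$. Clean again, so that $W\ge sK_0$ is large, and work at scale $W$.

Until an exit or the release of the clock slot, $W$ has zero drift. The function $x_1+N_f/(200n)$ has drift at least
$$
-\varepsilon+\frac{18}{200n}\quad\text{at }C_1,\qquad 1-\varepsilon-\frac{101}{200}\quad\text{at the other clock classes}.
$$
Both bounds exceed $1/(20n)$. Since $x_1\le1.1W$, a fine job waits at all times after $W/\varepsilon$. The clock slot can then only fall, so it is released by time $3W/\varepsilon$. As in Step 1, the next checkpoint has $x_+\le3\varepsilon W$, and so is balanced.

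It remains to consider an exit during this step. The head can be at $F$ only after both registers have run out of waiting jobs. They then hold at most $8\rho W/\varepsilon+o(V_0)\le0.1V_0$ jobs, so $N_F\ge0.6V_0$. Thus the only possible exit starts a second $F$, and Lemma 8 applies.

**Step 3: draining the registers.** Call a balanced checkpoint *light* if $N_X+N_Y\le W/(10\varepsilon)$. If the current one is not light, clean it. The top phase that follows ends at a tick, as in Lemma 3. Then run cycles, examining the first checkpoint of each. For large $K_0$, Lemma 4 shows that with probability at least $1/2$, no cycle fails and $W$ stays large.

At a checkpoint that is not light, some register has at least $W/(20\varepsilon)$ jobs. The head is at or above that register. The first time, this is due to cleaning. Later it holds w.o.p., because the head can rise whenever $N_f\le40$ in the preceding $S$-phase. We count the exception as a failure.

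The head therefore stays off $F$ for time at least $W/(25\varepsilon)$. By then fine jobs wait, and $F$ has enough jobs to last a cycle. So no exit occurs before the next checkpoint. Meanwhile $N_X+N_Y$ falls by at least $W/(30\varepsilon)$, which is a fixed fraction of the elapsed time. A light checkpoint is reached in time $O(V_0)$.

**Step 4: reaching a regular tick.** Clean the light checkpoint. With probability at least $c$, both $A$ and $Z$ have waiting jobs throughout the top phase, since they arrive at rate 10 and are served at rate at most 2.

By Lemma 2, the head empties $X$ and $Y$ within time $0.11W/\varepsilon$ and then stays at $F$, with $z=0$. Barring a shortage, the next tick meets every condition for regularity except possibly the one on $y$.

The argument about $N_F$ at the start of the proof of Lemma 5 still applies, since $x_2$ is of order $W$. Hence no exit occurs before the next checkpoint, which is again light and balanced. By (3), a bounded number of repetitions gives a regular tick.

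Suppose a shortage occurs, here or in Step 5, at time $t$ into a top phase. Then $U\le W/9+1$, so $W\ge0.8V_0$. Up to $o(V_0)$,
$$
N_A+x_1\ge0.9W+7t,\qquad x_+\le\sqrt\varepsilon\,W+\varepsilon t .
$$
So Lemma 8 applies.

**Step 5: approaching the target.** Let $\sigma_0,\sigma_1,\ldots$ represent $\xi$ as a point of $\mathcal K$. For a large constant $K$, require $\nu\le K\sqrt W$ in each of the following cycles. By the $L^2$ bound, each such requirement fails with conditional probability $O(K^{-2})$.

First run $O(\log W)$ cycles with arbitrary letters, until (3) gives $\|y-y^*\|_1=O(W^{-1/2})$. For large $K$, this has probability at least $W^{-0.01}$.

Next put $l=\lceil\log W/(2\log(1/|\omega|))\rceil$, and require the letters $\sigma_{l-1},\dots,\sigma_0$ in that order. This has probability at least $(\pi/2)^l\ge cW^{-0.05}$, since we may assume $r^5\le(\pi/2)^{10}$. A flag or shortage during any of these cycles also counts as favorable.

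If neither occurs, then (1), (3) and Lemma 5(a) give
$$
|q-q_\xi|+\|y-y^*\|_1=O(W^{-1/2}).
$$
By Lemma 5(c), the next cycle is flagged with probability at least $c$.

After any flag, Lemma 5(d) puts two $F$ jobs in service with probability at least $c$. At that moment $x_+\le3\varepsilon W$ and $N_F+x_1\ge V_0/2$, so Lemma 8 applies.

The total time is $O(V_0\log V_0)$. Since $W\le1.1V_0$, the total probability is at least $cV_0^{-0.06}\ge V_0^{-0.1}$. ∎

### A.4 The Lyapunov Function

Fix a moment order $a\ge1$ and an exponent $\zeta>1.01(a+1)+1$. For a large constant $K_1$, define
$$
\Lambda=\begin{cases}V^\zeta&\text{at checkpoints},\\ (K_1|N|)^\zeta&\text{elsewhere}.\end{cases}
$$
At checkpoints the number of small jobs is bounded, so $V$ and $|N|$ are comparable when they are large. We observe the chain at state-dependent times, as in [16].

From a state that is not a checkpoint, run to the first checkpoint, truncated at the time $O(|N|)$ of Lemma 6(a). W.o.p. the step ends at a checkpoint with $V\le K_1|N|/2$.

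From a checkpoint, run until success or until the first checkpoint after time $V_0^{1.01}$, truncated at $2V_0^{1.01}$. Lemmas 6(a), 7 and 9 give
$$
\mathbb E[\Lambda']\le V_0^\zeta\big(1+O(V_0^{-0.2})-cV_0^{-0.1}\big).
$$
In both cases the exceptional events contribute $o(1)$. This follows from the Cauchy–Schwarz inequality, since $|N|$ grows only by Poisson arrivals.

Thus, outside a finite set, each step satisfies
$$
\mathbb E[\Lambda']\le\Lambda-c|N|^{\zeta-0.1}.
$$
The expected integral of $1+|N|^a$ over a step is $O(|N|^{1.01(a+1)})$, which is at most a constant times this decrease. Summing over steps shows that, from every state, the expected integral of $1+|N|^a$ before reaching the finite set is finite.

The chain is irreducible and has finitely many transitions out of each state. It is therefore positive recurrent, and $|N|$ has a finite stationary moment of order $a$. ∎
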